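# The Goldstein line search on bent search paths

Claude

*Autonomous unpublished manuscript*

**Abstract** The line search `CLS` of Neumaier and Kimiaei is defined on curved search paths, but its efficiency was proved only on rays. This paper determines what its acceptance test achieves when a constraint or a nonsmooth convex term bends the path. The objective is bounded below and is the sum of a function with Lipschitz continuous gradient and a closed convex function. Search directions must be admissible and satisfy the bounded angle condition, with cosine $\delta$, for the reduced gradient. We construct a proximal search path, depending on a weight, on which the Goldstein conditions alone prevent convergence to nonstationary points, and we find the exact weight threshold for this property. For a fixed weight parameter strictly inside the safe range, the reduced gradient norm reaches $\varepsilon$ within $\mathcal O(\delta^{-3}\varepsilon^{-2})$ iterations, independently of the dimension. Both exponents are sharp for this class of methods. The additional steps accepted by `CLS` can destroy convergence, even for a linear function on a box. A correction that changes nothing in the unconstrained case restores it.

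**Keywords** Composite optimization · gradient-free line search · zigzagging · complexity

2020 AMS Subject Classification: primary 90C30.

## 1 Introduction

We consider the optimization problem

$$\min F(x):=f(x)+h(x),\quad \text{s.t. } x\in\mathbb R^n, \tag{1}$$

where $f$ is smooth with gradient $g$, and $h$ is convex. If $h$ is the indicator function of a convex set, (1) is a constrained problem. We discuss only methods that receive a search direction $p$ from outside and search along a path $x(\alpha)$ tangent to it.

Let $-\nu$ be the initial slope of $F$ along the path. Progress is measured by the **Goldstein quotient**

$$\mu(\alpha):=\frac{F(x)-F(x(\alpha))}{\alpha\nu}.$$

The **Goldstein conditions** (Goldstein [7]) require $\mu'\le\mu(\alpha)\le\mu''$, where $0<\mu'<\mu''<1$. The line search `CLS` of Neumaier & Kimiaei [10] uses instead the **sufficient descent condition** (**SDC**)

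$$\mu(\alpha)|\mu(\alpha)-1|\ge\beta,\qquad \beta\in\,]0,\tfrac14[. \tag{2}$$

It accepts the Goldstein steps for which $\mu',\mu''$ are the roots of $\mu(1-\mu)=\beta$, and also certain **fast descent steps** with $\mu(\alpha)>1$. For $h=0$ and a straight path, all these steps are **efficient** in the sense of Warth & Werner [13]: they reduce $F$ by at least a fixed multiple of $\nu^2/\|p\|^2$.

In the application that motivates curved paths in [10], the path is bent by projection onto a box. Then efficiency is impossible, since a bound may be arbitrarily close. It is therefore natural to ask what the SDC guarantees once the path really bends.

The danger is **zigzagging**, in which ever shorter steps converge to a nonstationary point (Wolfe [14]). Existing methods add a device to prevent it. The two-metric projection methods of Bertsekas [1] and Gafni & Bertsekas [6] treat nearly active constraints as active. So do the active set methods with quasi-Wolfe search of Ferry et al. [5]. Neumaier et al. [9] prove convergence with `CLS` on boxes under further restrictions on the directions and on the freeing of variables. For general $h$, methods such as that of Themelis et al. [12] safeguard arbitrary directions by a proximal gradient step.

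For bound constraints, Wu & Xie [15] state an $\mathcal O(\varepsilon^{-3})$ bound for the method of [1]. They prove $\mathcal O(\varepsilon^{-2})$ after rescaling the direction by the distances to the bounds, assuming bounded gradients. Birgin et al. [2] prove $\mathcal O(n\varepsilon^{-2})$ for an active set method that leaves faces by projected gradient steps. Both papers use stationarity measures that are bounded above by the one used here.

**What is new.** We show that on a suitable path the Goldstein conditions need no such device. A Goldstein step that is not efficient must have passed a bend, and this reduces the norm of the reduced gradient by a fixed factor, up to an error controlled by the decrease of $F$. Under assumption (L) below, and for admissible directions satisfying the bounded angle condition, we obtain the following results.

- For every closed convex $h$, Goldstein steps on the path (4) have only stationary limit points if the path parameter satisfies $0<\theta\le 2(1-\mu'')$ (Theorem 4). For every larger $\theta$ this fails for some directions on a linear program in three variables (Theorem 5).
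- For fixed $0<\theta<2(1-\mu'')$, we obtain a dimension-free complexity bound that is sharp up to a constant factor (Theorems 4 and 7). Compared with rays, bending costs a factor $1/\delta$ and an additive logarithm.
- On boxes, two-metric projection with the exact set of binding constraints, matrices of bounded condition number and Goldstein steps has complexity $\mathcal O(\varepsilon^{-2})$ (Corollary 1).
- Because of its fast descent steps, `CLS` can zigzag on a box (Theorem 6). The corrected condition (9) cannot.
- The line search `BLS` finds acceptable steps with a bounded number of values of $f$ (Theorem 2).

Adding a normal vector to the direction before projecting is an idea of Gafni & Bertsekas [6]. That a projection provides a normal vector at the new point, and thereby bounds the reduced gradient there, was exploited by Calamai & Moré [4]. To our knowledge, the choice of the weight and the inequality (13), on which our upper bounds rest, are new.

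## 2 A line search along bent paths

In this section, we define the search path and the acceptable steps, and show how such steps are found. All norms are Euclidean, and standard facts from convex analysis are taken from [11]. We assume throughout:

(L) The function $h:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper, closed and convex. The function $f$ is continuously differentiable on $\mathbb R^n$, and $g$ has Lipschitz constant $\gamma>0$ on $\operatorname{dom}h$. The infimum $\underline F$ of $F$ is finite.

### 2.1 The search path

Let $\partial h(x)\neq\emptyset$, and let $u$ be the point of $\partial h(x)$ closest to $-g=-g(x)$. The **reduced gradient** is $r:=g+u$. Its norm $\chi=\chi(x)$ vanishes iff $x$ is **stationary**. We call $p$ **admissible** if

$$\nu:=-r^Tp>0,\qquad p^T(u'-u)\le0\quad\text{for all }u'\in\partial h(x). \tag{3}$$

At a nonstationary point, $p=-r$ is admissible. If $h$ is the indicator function of a set $C$, the second condition says that $p$ lies in the tangent cone of $C$ and is orthogonal to $u$.

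Given a **path parameter** $\theta>0$, we search along

$$x(\alpha):=\operatorname{prox}_{\alpha\omega h}(x+\alpha p+\alpha\omega u),\qquad \omega:=\frac{\|p\|^2}{\theta\nu}, \tag{4}$$

where $\operatorname{prox}_{th}(z)$ minimizes $th(y)+\frac12\|y-z\|^2$ over $y$. For $h=0$, this is the ray $x+\alpha p$. For an indicator function it is $\pi[x+\alpha(p+\omega u)]$, where $\pi$ is the projection onto $C$. The **weight** $\omega$ determines how firmly the path is pressed against the constraints that bind at $x$.

We use the abbreviations

$$v:=\frac{x(\alpha)-x}{\alpha},\qquad \tau:=\frac{\alpha\|p\|^2}{\nu},\qquad E:=\frac{\nu^2}{\|p\|^2},\qquad D:=F(x)-F(x(\alpha))=\mu(\alpha)\tau E.$$

The optimality condition for (4) reads

$$u_\alpha:=u+(p-v)/\omega\in\partial h(x(\alpha)). \tag{5}$$

In particular, the reduced gradient is defined at $x(\alpha)$. Replacing $f$ by its linearization in the Goldstein quotient gives the **model quotient**

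$$\overline\mu(\alpha):=\frac{-\alpha g^Tv+h(x)-h(x(\alpha))}{\alpha\nu}. \tag{6}$$

It requires no evaluation of $f$, and it equals 1 if $h=0$.

### 2.2 The `BLS` algorithm

Fix $0<\mu'<\mu''<1$ and a constant $\Gamma\ge\gamma/(\mu')^2$, which the line search need not know. We call $\alpha>0$ **acceptable** if

$$\mu(\alpha)\ge\mu' \tag{7}$$

and

$$\mu(\alpha)\le\mu''\quad\text{or}\quad D\ge E/\Gamma. \tag{8}$$

Every Goldstein step is acceptable. The **corrected SDC** is the condition

$$\mu(\alpha)\,\operatorname{dist}\big(\mu(\alpha),[1,\max\{1,\overline\mu(\alpha)\}]\big)\ge\beta. \tag{9}$$

It agrees with (2) whenever $\overline\mu(\alpha)\le1$. Otherwise, it refuses to count as fast descent a gain that is explained by the bending of the path.

The following algorithm locates bends with the model quotient before it evaluates $f$.

**Algorithm 1** `BLS`, **bent line search**

**Purpose:** `BLS` finds an acceptable step size on the path (4).

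**Input:** $x$, $f(x)$, $g$, $u$, and an admissible direction $p$.

**Tuning parameters:** $\theta>0$, $0<\mu'<\mu''<1$, $0<\kappa<\lambda<\infty$, $\alpha_{\rm init}$.

**Requirements:** $\kappa\le\alpha_{\rm init}\|p\|^2/\nu\le\lambda$.

**Initialization:** $d=(\mu''-\mu')/4$; $\alpha=\alpha_{\rm init}$.

Repeat the following steps.

1. If $\overline\mu(\alpha)<\mu'+d$, use bisection on $[0,\alpha]$ to replace $\alpha$ by a smaller step size with $\mu'+d\le\overline\mu(\alpha)\le\mu''-d$.
2. Evaluate $f(x(\alpha))$. If $\mu(\alpha)\ge\mu'$, return $\alpha$.
3. Replace $\alpha$ by $\alpha/2$.

### 2.3 Satisfaction of the acceptance condition

**Theorem 1** *Let $p$ be admissible and $\theta>0$.*

*(i) For every $\alpha>0$,*

$$\|p-v\|^2+\|v\|^2\le\|p\|^2,\qquad |\mu(\alpha)-\overline\mu(\alpha)|\le\gamma\tau/2, \tag{10}$$

$$-r^Tv-(p-v)^Tv/\omega\le\nu\overline\mu(\alpha)\le-r^Tv. \tag{11}$$

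*(ii) The path has tangent $x'(0)=p$. Both quotients are continuous for $\alpha>0$ and tend to 1 as $\alpha\to0$. A Goldstein step exists.*

*Proof* (i) By (5) and the monotonicity of $\partial h$,

$$(p-v)^Tv\ge0. \tag{12}$$

This is equivalent to the first inequality in (10). Since

$$|f(x(\alpha))-f(x)-\alpha g^Tv|\le\tfrac12\gamma\alpha^2\|v\|^2$$

and $\|v\|\le\|p\|$, the second follows. The subgradient inequalities at $x(\alpha)$ and at $x$ give

$$-\alpha u_\alpha^Tv\le h(x)-h(x(\alpha))\le-\alpha u^Tv.$$

Inserting these into (6) yields (11).

(ii) Since $v$ is bounded, $x(\alpha)\to x$ as $\alpha\to0$. Let $v_0$ be a limit point of $v$. The graph of $\partial h$ is closed, so $u+(p-v_0)/\omega\in\partial h(x)$. Hence $p^T(p-v_0)\le0$ by (3). Together with (12), this gives $\|p-v_0\|^2\le0$. Thus $v\to p$, and (10) and (11) show that both quotients tend to 1.

The proximal point depends continuously on $\alpha>0$, hence so does $u_\alpha$. The subgradient inequality then shows that $h(x(\alpha))$ is continuous, and so are the quotients. Finally, $\mu(\alpha)\le(F(x)-\underline F)/(\alpha\nu)$, so $\mu$ takes every value in $]0,1[$. □

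**Theorem 2** *Let $p$ be admissible and $\theta>0$.*

*(i) Every step satisfying (9) is acceptable, with $\mu',\mu''$ the roots of $\mu(1-\mu)=\beta$ and $\Gamma=\gamma/(\mu')^2$.*

*(ii) `BLS` ends after at most $1+\max\{0,\log_2(\gamma\lambda/d)\}$ evaluations of $f$. Its result is acceptable with*

$$\Gamma=\frac1{\mu'}\max\Big\{\frac\gamma{\mu'},\frac\gamma d,\frac1\kappa\Big\}.$$

*Proof* (i) If $\mu\le1$, then (9) states the Goldstein conditions. If $\mu>1$, then (9) and (10) give $\beta\le\mu(\mu-\overline\mu)\le\mu\gamma\tau/2$. Hence $D\ge2\beta E/\gamma$, and $2\beta=2\mu'\mu''\ge(\mu')^2$.

(ii) The bisection is finite, since $\overline\mu$ is continuous on $[0,\alpha]$ with $\overline\mu(0):=1$ and the target interval has positive length. A step rejected in step 2 has $\overline\mu-\mu>d$, so $\tau>2d/\gamma$ by (10). The $k$th trial has $\tau\le2^{1-k}\lambda$. It can therefore be rejected only if $k<\log_2(\gamma\lambda/d)$.

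The returned step satisfies (7). It arises in one of three ways.

- If it equals $\alpha_{\rm init}$, then $\tau\ge\kappa$.
- If it is half of a rejected step, then $\tau>d/\gamma$.
- If it comes from step 1, then either $\mu\le\mu''$, or $\mu-\overline\mu>d$ and hence $\tau>2d/\gamma$.

Since $D\ge\mu'\tau E$, (8) holds in each case. □

The bound counts evaluations of $f$. We do not bound the number of proximal maps and values of $h$ used in step 1. On a box, $\alpha\overline\mu(\alpha)$ is piecewise linear with at most $n$ breakpoints, and step 1 can be done by sorting them.

## 3 Complexity results

### 3.1 Progress in a single step

The next result replaces the efficiency criterion. We say that $p$ satisfies the **bounded angle condition** with $\delta\in\,]0,1]$ if $\nu\ge\delta\chi\|p\|$, or equivalently $\sqrt E\ge\delta\chi$.

**Theorem 3** *Let $p$ be admissible.*

*(i) For all $\theta>0$ and $\alpha>0$, the vector $\widetilde r:=g+u_\alpha$ satisfies*

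$$\|\widetilde r\|^2\le\chi^2-\theta E\Big(2-2\overline\mu(\alpha)-\theta+\theta\frac{\|v\|^2}{\|p\|^2}\Big). \tag{13}$$

*(ii) Suppose that $p$ satisfies the bounded angle condition, that $0<\theta\le2(1-\mu'')$, and that $\alpha$ is acceptable. Then*

$$\|x(\alpha)-x\|\le\frac{D}{\mu'\delta\chi},\qquad \chi(x(\alpha))\le(1-\rho)\chi+\frac{4\Gamma D}{\delta\chi}, \tag{14}$$

*where*

$$\rho:=\frac{\theta\delta^2}2\Big(2-2\mu''-\theta+\frac{\theta(\mu'\delta)^2}4\Big)>0. \tag{15}$$

*Proof* (i) By (5), $\widetilde r=r+(p-v)/\omega$. Using $r^Tp=-\nu$ and the left inequality in (11), we find

$$\begin{aligned}\|\widetilde r\|^2&=\chi^2-\frac2\omega(\nu+r^Tv)+\frac{\|p-v\|^2}{\omega^2}\\
&\le\chi^2-\frac{2\nu}\omega(1-\overline\mu)+\frac{2(p-v)^Tv+\|p-v\|^2}{\omega^2}\\
&=\chi^2-\frac{2\nu}\omega(1-\overline\mu)+\frac{\|p\|^2-\|v\|^2}{\omega^2}.\end{aligned}$$

Since $\nu/\omega=\theta E$ and $\|p\|^2/\omega^2=\theta^2E$, this is (13).

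(ii) By (10), the angle condition and (7),

$$\|x(\alpha)-x\|\le\alpha\|p\|\le\frac{\alpha\nu}{\delta\chi}\le\frac D{\mu'\delta\chi}.$$

This is the first claim. With (5) and (L), it gives

$$\chi(x(\alpha))\le\|g(x(\alpha))+u_\alpha\|\le\|\widetilde r\|+\frac{\Gamma D}{\delta\chi}.$$

It remains to prove that

$$\|\widetilde r\|\le(1-\rho)\chi+\frac{3\Gamma D}{\delta\chi}. \tag{16}$$

Note that $\theta<2$ and $\rho<\delta^2\le\delta$. We distinguish two cases.

*Case A: $D\ge E/\Gamma$.* By (10), $\|\widetilde r\|\le\chi+\|p\|/\omega=\chi+\theta\sqrt E$. Since $\rho\chi\le\sqrt E$, it follows that $\|\widetilde r\|\le(1-\rho)\chi+3\sqrt E$. Now $\sqrt E\le E/(\delta\chi)\le\Gamma D/(\delta\chi)$ gives (16).

*Case B: $D<E/\Gamma$.* Here $\mu\le\mu''$ by (8). Moreover, $\mu'\tau E\le D<(\mu')^2E/\gamma$ gives $\gamma\tau<\mu'$. Hence, by (10),

$$\mu'/2\le\overline\mu\le\mu''+\gamma\tau/2.$$

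The right inequality in (11) implies

$$\|v\|\ge\nu\overline\mu/\chi\ge\mu'\delta\|p\|/2.$$

We insert these bounds into (13). The bracket in (15) is positive and $E\ge\delta^2\chi^2$, so

$$\|\widetilde r\|^2\le(1-2\rho)\chi^2+\theta\gamma\tau E\le(1-2\rho)\chi^2+2\Gamma D.$$

Since $\|\widetilde r\|\le(\|\widetilde r\|^2+\chi^2)/(2\chi)$, (16) follows. □

The choice $\theta=1-\mu''$ gives $\rho\ge\frac12(1-\mu'')^2\delta^2$ and requires no knowledge of $\delta$ or $\gamma$.

### 3.2 Complexity of descent methods

A **descent method** starts at a point $x^0$ with $\partial h(x^0)\ne\emptyset$. At each nonstationary iterate $x^\ell$, it chooses an admissible direction $p^\ell$ satisfying the bounded angle condition, and moves to a point $x^{\ell+1}$ on the path (4). The constants $\theta,\delta,\mu',\mu'',\Gamma$ do not depend on $\ell$. We write $\alpha_\ell$ for the step size, and

$$\chi_\ell:=\chi(x^\ell),\qquad \Delta_\ell:=F(x^\ell)-\underline F,\qquad D_\ell:=\Delta_\ell-\Delta_{\ell+1}.$$

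For $0<\varepsilon<\chi_0$, let $N(\varepsilon)$ be the first index with $\chi_\ell\le\varepsilon$.

**Theorem 4** *Suppose that $0<\theta\le2(1-\mu'')$ and that all steps of a descent method are acceptable. Then:*

*(i) With $\rho$ from (15),*

$$N(\varepsilon)\le1+\frac1\rho\Big(\log\frac{\chi_0}\varepsilon+\frac{4\Gamma\Delta_0}{\delta\varepsilon^2}\Big). \tag{17}$$

*(ii) Every limit point of the iterates is stationary.*

*(iii) If the Polyak–Łojasiewicz condition (cf. [8]) $\chi_\ell^2\ge2m\Delta_\ell$ holds for some $m>0$ and all $\ell$, then*

$$N(\varepsilon)\le1+\frac1\rho\Big(\log\frac{\chi_0}\varepsilon+\frac{2\Gamma}{m\delta}\Big(1+2\log\frac{\chi_0}\varepsilon\Big)\Big).$$

*(iv) If $h$ is polyhedral, $x^\ell\to\widehat x$, and $-g(\widehat x)$ lies in the relative interior of $\partial h(\widehat x)$, then for all large $\ell$ we have $\partial h(x^\ell)=\partial h(\widehat x)$ and $x^{\ell+1}=x^\ell+\alpha_\ell p^\ell$.*

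*Proof* (i) Let $L<N(\varepsilon)$. For $\ell<L$, (14) and $\log t\le t-1$ give

$$\log\frac{\chi_{\ell+1}}{\chi_\ell}\le-\rho+\frac{4\Gamma D_\ell}{\delta\chi_\ell^2}.$$

Summing and using $\chi_L>\varepsilon$, we obtain

$$\rho L\le\log\frac{\chi_0}\varepsilon+\frac{4\Gamma}\delta\sum_{\ell<L}\frac{D_\ell}{\chi_\ell^2}. \tag{18}$$

The sum is at most $\Delta_0/\varepsilon^2$. This proves (17).

(ii) Let $\widehat x$ be a nonstationary limit point. Since the graph of $\partial h$ is closed, there are $\varepsilon>0$ and a ball around $\widehat x$ in which $\chi>\varepsilon$ wherever $\chi$ is defined. By (14), a step starting in this ball has length at most $D_\ell/(\mu'\delta\varepsilon)$. As $\sum D_\ell<\infty$, a sufficiently late iterate close to $\widehat x$ has all its successors in the ball. This contradicts (i), applied from that iterate on.

(iii) Since $\chi_\ell^2\ge\max\{\varepsilon^2,2m\Delta_\ell\}$ and $\Delta_0\le\chi_0^2/(2m)$, the sum in (18) is at most

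$$\int_0^{\chi_0^2/(2m)}\frac{dt}{\max\{\varepsilon^2,2mt\}}=\frac1{2m}\Big(1+2\log\frac{\chi_0}\varepsilon\Big).$$

(iv) The first step follows the identification argument of Burke & Moré [3]. Put $W:=\partial h(\widehat x)$ and $A:=\widehat x+(W-W)^\perp$. For $y\in\operatorname{dom}h$ near $\widehat x$, the set $\partial h(y)$ is the face of $W$ on which $w^T(y-\widehat x)$ is maximal. It equals $W$ if $y\in A$, and otherwise lies in the relative boundary of $W$. Thus $\chi$ is bounded away from zero near $\widehat x$ outside $A$. By (i), applied to the tails of the sequence, $x^\ell\in A$ for arbitrarily large $\ell$.

For such an $\ell$, if large enough, $u$ lies in the relative interior of $W$. Then (3) forces $p^\ell\perp W-W$. Since $u_\alpha\in\partial h(x^{\ell+1})\subseteq W$, (5) gives $(p^\ell-v)^Tp^\ell=0$. With (12), we conclude that $v=p^\ell$. Hence $x^{\ell+1}=x^\ell+\alpha_\ell p^\ell\in A$, and the claim follows by induction. □

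Each iteration needs one gradient. With `BLS`, the bounds in (i) and (iii) also hold for the number of values of $f$, up to the factor in Theorem 2(ii).

Now let $h$ be the indicator function of a box with nonempty interior. Call the index $i$ **binding** if $x_i$ is at its lower bound and $g_i>0$, or at its upper bound and $g_i<0$. Let $I$ be the set of the other indices.

**Corollary 1** *In each iteration, let $q_I=-Hg_I$ and $q_i=0$ for $i\notin I$, where $H$ is any symmetric positive definite matrix with condition number at most $K$. If Goldstein steps are taken on the paths $\pi[x+\alpha q]$, then the conclusions of Theorem 4 hold with $\delta=K^{-1/2}$, $\theta=1-\mu''$ and $\Gamma=\gamma/(\mu')^2$.*

*Proof* We have $u_i=-g_i$ for binding $i$, and $u_I=0$. Let $p$ arise from $q$ by setting to zero the components that point out of the box at an active bound. Then

$$\pi[x+\alpha q]=\pi[x+\alpha p]=\pi[x+\alpha(p+\omega u)]\quad\text{for all }\omega\ge0,$$

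so the path is (4) for every $\theta$. The removed components have $g_iq_i\ge0$. Therefore

$$\nu\ge g_I^THg_I\ge K^{-1/2}\|g_I\|\,\|q\|\ge K^{-1/2}\chi\|p\|.$$

Since $p$ lies in the tangent cone and $u^Tp=0$, it is admissible. □

## 4 Examples

In this section, we show that the restriction on $\theta$, the correction of the SDC, and both terms in (17) are needed.

### 4.1 The threshold for the weight

For constrained problems we allow $\theta=\infty$. This means $\omega=0$ and gives the ordinary projected path $\pi[x+\alpha p]$.

**Theorem 5** *Let $2(1-\mu'')<\theta\le\infty$. There are a linear function bounded below on a polyhedron in $\mathbb R^3$, a number $\delta>0$, and a descent method with Goldstein steps whose iterates converge to a nonstationary point.*

*Proof* Choose $\mu_0\in\,]\mu',\mu''[$ with $\theta>2(1-\mu_0)$. Then choose $\eta>0$ so large that

$$\omega:=\frac{(1-\mu_0)^2+\mu_0^2/\eta^2}\theta<\frac{1-\mu_0}2,$$

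and $k\in\,]0,1[$ so close to 1 that $b:=k(1-\mu_0)-(1+k)\omega>0$.

Let $a_+,a_-,a_0$ be unit vectors with $a_+^Ta_-=-k$ and $a_0\perp a_\pm$. Define $c:=(a_++a_-)/(1-k)$ and

$$C:=\{t_+a_++t_-a_-+za_0\mid t_\pm\ge0,\ z\le1\},\qquad f(x):=(c-\eta a_0)^Tx.$$

Since $c^Ta_\pm=1$, $f$ is bounded below on $C$. The vectors $u_\pm:=a_\pm-c$ satisfy

$$u_\pm^Ta_\pm=0,\qquad u_\pm^Ta_\mp=-1-k,\qquad u_+^Tu_-=\frac{k(1+k)}{1-k}>0.$$

Thus they are outer normals of the two facets containing $a_+$ and $a_-$.

At $x=ta_++za_0$ with $t>0$ and $z<1$, we have $u=u_+$ and $r=a_+-\eta a_0$. The direction

$$p:=-(1-\mu_0)a_++(\mu_0/\eta)a_0$$

is admissible, with $\nu=1$. Its weight in (4) is $\omega$, and its angle with $-r$ does not depend on $t$ or $z$.

For $q\in\,]0,1[$, take $\alpha:=(k+q)t/b$. The component of $x+\alpha(p+\omega u)$ orthogonal to $a_0$ is

$$y=(t-\alpha(1-\mu_0))a_++\alpha\omega u_+.$$

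We have $a_-^Ty=\alpha b-kt=qt$. Since $b\le k(1-\mu_0)$, we also have $\alpha(1-\mu_0)>t$, hence $u_-^Ty>0$. As long as the last coefficient below stays less than 1, it follows that

$$x(\alpha)=qt\,a_-+(z+\alpha\mu_0/\eta)a_0,\qquad \mu(\alpha)=\mu_0+b\,\frac{1-q}{k+q}.$$

For $q$ close to 1 this is a Goldstein step.

We repeat the construction with the signs exchanged. The step sizes decrease geometrically. Starting with $z=0$ and small $t$, the iterates converge to $\widehat za_0$ with $\widehat z<1$. At this point $a_0$ is a feasible descent direction. □

### 4.2 Zigzagging of `CLS`

We need only the following behavior of `CLS` [10, Algorithm 1]. It stops at the first trial step satisfying (2). As long as all trials have $\mu<0$ and $\alpha<\alpha_{\max}$, it replaces $\alpha$ by $\alpha/(2-2\mu(\alpha))$.

**Theorem 6** *Let $f(x)=15x_1-x_2-x_3+10x_4$ on the box $[0,20]^4$, and let $x^0=(1,1,0,1)$. There are admissible directions satisfying the bounded angle condition with $\delta=1/40$ for which `CLS`, on the paths $\pi[x+\alpha p]$, generates iterates converging to the nonstationary point $(0,0,0,2)$. This holds for every $\beta\in\,]0,\frac14[$ and $\alpha_{\rm init}=1<\alpha_{\max}$.*

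*Proof* Let $x=(2s,2s,0,y)$ with $0<s\le\frac12$ and $1\le y\le2$. No index is binding, so $r=g$. The direction $q=(-1,-4,1,1)$ is admissible with $\nu=2$, and its angle cosine is $2/\sqrt{327\cdot19}>1/40$. For $0<a\le11$,

$$f(x)-f(\pi[x+aq])=15\min\{a,2s\}-\min\{4a,2s\}-9a.$$

At $a=s$ the Goldstein quotient is 2, so (2) holds. For $4s\le a\le11$ it is $14s/a-9/2\le-1$. Such a step is rejected and replaced by

$$T(a):=\frac a{11-28s/a}.$$

We have $T(4s)=s$ and $4\le a/T(a)<11$ for all $a\ge4s$. By the intermediate value theorem, there are $a_0=s$, $a_1=4s$, $a_2,\dots$ with $T(a_{j+1})=a_j$ and $4a_j\le a_{j+1}\le11a_j$. One of them, say $a_j$, lies in $[1,11]$.

With $p:=a_jq$, `CLS` tries the steps corresponding to $a_j,a_{j-1},\dots,a_0$ and accepts the last. The new point is $(s,0,s,y+s)$. It has the form of $x$, with $s$ halved and the second and third coordinates exchanged. By induction, the iterates converge to $(0,0,0,2)$, where increasing $x_2$ decreases $f$. □

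Here $2/209\le\nu/\|p\|^2\le2/19$. Hence the step size requirement [10, (5)] holds with the values $\kappa=10^{-3}$ and $\lambda=10^3$ used there, provided that $\alpha_{\max}\le9$. The accepted steps have $\mu=\overline\mu=2$, so (9) rejects them. The example does not contradict [9], where the directions are further restricted.

### 4.3 Sharpness of the complexity bound

**Theorem 7** *Let $0<\delta\le\frac13$ and $\gamma,\Delta,\varepsilon>0$. In each of the following cases, there are a bound constrained problem satisfying (L) with $\Delta_0\le\Delta$ and a descent method whose steps all have $\mu=\frac12$, with the stated properties.*

*(i) If $\gamma\Delta\ge39\varepsilon^2$, one can have $\chi_0\le3\varepsilon$ and $N(\varepsilon)\ge c\,\gamma\Delta\,\delta^{-3}\varepsilon^{-2}$, where $c>0$ is an absolute constant.*

*(ii) For any prescribed $\chi_0>\varepsilon$, one can have $f$ linear and $N(\varepsilon)\ge\delta^{-2}\log(\chi_0/\varepsilon)$.*

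*Proof* It suffices to construct the initial steps, since by Theorem 1 a run can always be continued with $p=-r$ and $\mu=\frac12$.

(i) Put $M:=\lfloor1/(9\delta^2)\rfloor$ and $J:=\lfloor\sqrt M\gamma\Delta/(39\varepsilon^2)\rfloor$. Both are at least 1. The variables are $t\in[0,J]$ and $w,y_{ji}\in[-1/M,0]$, where $0\le j<J$ and $1\le i\le M$.

Let $b(t)=\cos^2(\pi t/2)$ on $[-1,0]$, continued by 0 to the left and by 1 to the right. Define

$$f:=w+\frac1{\sqrt M}\Big(\sum_jb(t-j)\sum_iy_{ji}-t-\frac{\sin2\pi t}{2\pi}\Big).$$

For each $t$, at most one term $b(t-j)$ has nonzero derivatives. Hence on the box the gradient has Lipschitz constant at most $\pi^2/2+2\pi+\pi/2<13$. Starting at the origin, we have $\Delta_0\le3J/\sqrt M$.

For $j=0,\dots,J-1$ in turn, we perform the following steps, beginning at $t=j$.

1. For $i=1,\dots,M$, search in the negative $y_{ji}$-direction with $\alpha=2/M$. This moves $y_{ji}$ to its lower bound, where it is binding. Here $\nu=M^{-1/2}$ and $\mu=\frac12$.
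2. Search in the positive $t$-direction with $\alpha=1$. Here $\nu=2M^{-1/2}$ and $D=M^{-1/2}$, so again $\mu=\frac12$.

At the start of each step, the nonzero components of $r$ are 1 for $w$, $-2M^{-1/2}$ for $t$, and $M^{-1/2}$ for at most $M$ further variables. Thus $1<\chi<3$, and all angle cosines are at least $M^{-1/2}/3\ge\delta$.

Finally, we replace $f(x)$ by $(13\varepsilon^2/\gamma)f(\gamma x/(13\varepsilon))$ and rescale the box accordingly. The Lipschitz constant becomes $\gamma$, we have $\Delta_0\le\Delta$, and $\varepsilon<\chi<3\varepsilon$ at the start of all these steps. Therefore

$$N(\varepsilon)\ge JM\ge\frac{M^{3/2}\gamma\Delta}{78\varepsilon^2},\qquad M\ge\frac1{18\delta^2}.$$

(ii) For large $L$, let $f(x)=\sum_{i=0}^Lc_ix_i$ on $[-\eta,0]^{L+1}$, with $x^0=0$ and

$$c_i=\delta(1-\delta^2)^{i/2}\chi_0\quad(i<L),\qquad c_L=(1-\delta^2)^{L/2}\chi_0.$$

For small $\eta>0$ we have $\Delta_0\le\Delta$. In step $\ell<L$, search in the negative $x_\ell$-direction with $\alpha=2\eta$. Then $\mu=\frac12$, the angle cosine is $\delta$, and $\chi_\ell=(1-\delta^2)^{\ell/2}\chi_0$. The claim follows from $-\log(1-\delta^2)\le2\delta^2$. □

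For fixed $\mu'\le\frac12\le\mu''$, fixed $0<\theta<2(1-\mu'')$ and Goldstein steps, Theorems 4 and 7 show that the worst case of $N(\varepsilon)$ has the exact order

$$\frac{\gamma\Delta_0}{\delta^3\varepsilon^2}+\frac1{\delta^2}\log\frac{\chi_0}\varepsilon$$

in the range $\delta\le\frac13$, $\gamma\Delta_0\ge39\varepsilon^2$, $\chi_0\ge3\varepsilon$. Here $\Delta_0$ and $\chi_0$ are read as upper bounds on the initial data, and the worst case is taken over all dimensions and all permitted directions. For $h=0$, efficiency gives the order $\gamma\Delta_0\delta^{-2}\varepsilon^{-2}$ as an upper bound. At the threshold $\theta=2(1-\mu'')$, (17) gives $\mathcal O(\delta^{-5}\varepsilon^{-2})$, and we do not know whether this power of $\delta$ is sharp.
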